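# A Short Proof of the Representer Theorem in Reproducing Kernel Banach Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the representer theorem of Zhang, Xu and Zhang for semi-inner-product reproducing kernel Banach spaces. The loss is replaced by a suitably chosen affine function below it, for which the minimizer is explicit. One argument then gives existence, uniqueness, the kernel expansion and the conditions on its coefficients for minimal norm interpolation, regularization networks and support vector machines. It needs neither weak compactness, nor the Hahn-Banach theorem, nor a duality theorem of convex analysis.

**Keywords:** representer theorems, reproducing kernel Banach spaces, semi-inner-products, uniform convexity, affine minorants

## 1. Introduction

Kernel methods search an infinite dimensional space for a function that fits finitely many samples. They are practical because the answer depends on only finitely many coefficients. Let $X$ be an input space, write $\mathbb{N}_n:=\{1,\dots,n\}$, and let $(x_j,y_j)$, $j\in\mathbb{N}_n$, be the data. For a loss function $\mathcal{L}$, a parameter $\mu>0$ and a space $\mathcal{B}$ of functions on $X$, a typical learning scheme is

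$$\min_{f\in\mathcal{B}}\ \sum_{j\in\mathbb{N}_n}\mathcal{L}(f(x_j),y_j)+\mu\|f\|^2. \tag{1}$$

In a reproducing kernel Hilbert space, the minimizer is a linear combination of the kernel functions at the points $x_j$ (Kimeldorf and Wahba, 1971; Schölkopf et al., 2001).

Zhang, Xu and Zhang (2009) introduced semi-inner-product reproducing kernel Banach spaces (s.i.p. RKBS) in order to carry this theory beyond Hilbert spaces. Their main result on learning is a representer theorem, stated in three forms (their Theorems 19, 23 and 26) and accompanied by existence and uniqueness (their Proposition 16, Theorem 20 and Proposition 24). For minimal norm interpolation and the regularization network, the dual element of the minimizer is a kernel expansion whose coefficients are characterized by a system of equations. For the support vector machine, the coefficients have prescribed signs. We prove all six statements.

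Earlier proofs follow three routes. The first obtains a minimizer from weak compactness or a nearest point theorem, and then varies it along functions that vanish at the sampling points (Zhang et al., 2009; Zhang and Zhang, 2012; Xu and Ye, 2019). Tang (2026, Theorem 2.13) gives a recent and concise version. Membership in the span follows in a few lines this way, but existence, uniqueness, the coefficient equations and the signs need further arguments. The second route, that of Unser (2021), who credits de Boor, first establishes existence, then reduces to interpolation, and identifies the interpolant with a Hahn-Banach extension. For related uses of norming functionals, see Micchelli and Pontil (2004), Wang and Xu (2021) and Cheng et al. (2023). The third route handles convex losses together by quoting subdifferential calculus (Combettes et al., 2018) or the Fenchel-Rockafellar duality theorem in Banach spaces (Salzo and Suykens, 2016).

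Our starting point is that for an *affine* loss the representer theorem is just the Riesz representation theorem. Among the affine functions below the true loss, we select one whose regularized minimum is largest. A single line of inequalities shows that it touches the true loss at its own regularized minimizer. That function is therefore the unique minimizer for the true loss, and it has the required form by construction.

The ingredients have precedents. The selection problem is the Fenchel dual problem, and condition (8) below is its usual optimality condition. Both appear in Salzo and Suykens (2016), the work closest to ours. Unser (2026, Theorem 4.1) treats the dual of Hilbert space interpolation using only the Riesz map. Perturbing a maximizer along a segment is a device from a classical proof of the minimax theorem (Ekeland and Temam, 1976, Chapter VI). Our contribution is to combine these ideas into one elementary argument for the whole theorem.

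Section 2 sets up dual elements and kernels. Section 3 contains the main argument, and Section 4 applies it to the three learning schemes. Section 5 compares the result with earlier proofs. Two textbook facts are proved in the appendix, so that the argument can be checked without consulting any reference.

## 2. S.i.p. Reproducing Kernel Banach Spaces

The scalar field $\mathbb{F}$ is $\mathbb{R}$ or $\mathbb{C}$. For a Banach space $V$, we write $(g,u)$ for the value of $u\in V^*$ at $g\in V$. The results of this section are known (Šmulian, 1940; Giles, 1967; Zhang et al., 2009). We derive them in the form that we need.

### 2.1 Semi-Inner-Products and Dual Elements

The space $V$ is **uniformly convex** if for each $\varepsilon>0$ there is $\delta>0$ such that unit vectors with $\|f-g\|\ge\varepsilon$ satisfy $\|f+g\|\le2-\delta$. It is **uniformly Fréchet differentiable** if $(\|f+tg\|-\|f\|)/t$ converges as the real number $t$ tends to $0$, uniformly over unit vectors $f,g$.

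**Lemma 1** *Let $V$ be a uniformly convex Banach space. For each $u\in V^*$, the function $g\mapsto\|g\|^2-2\operatorname{Re}(g,u)$ has a unique minimizer $u^\sharp$, and its minimum is $-\|u\|^2$. The map $u\mapsto u^\sharp$ is continuous.*

**Proof** Set

$$\Delta_u(g):=\|g\|^2-2\operatorname{Re}(g,u)+\|u\|^2=(\|g\|-\|u\|)^2+2\big(\|g\|\|u\|-\operatorname{Re}(g,u)\big).$$

Both terms on the right are nonnegative. By the definition of $\|u\|$, some sequence satisfies $\Delta_u(g_k)\to0$.

Every such sequence converges. Indeed, $\|g_k\|\to\|u\|$ and $\operatorname{Re}(g_k,u)\to\|u\|^2$, which settles the case $u=0$. If $u\ne0$, the unit vectors $h_k:=g_k/\|g_k\|$, defined for large $k$, satisfy

$$\|h_k+h_l\|\ge\operatorname{Re}(h_k+h_l,u)/\|u\|\to2\quad\text{as }k,l\to\infty,$$

so they form a Cauchy sequence by uniform convexity. Interlacing shows that all sequences with $\Delta_u(g_k)\to0$ have the same limit $u^\sharp$. It is the only zero of $\Delta_u$, and $\|u^\sharp\|=\|u\|$.

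Finally, if $v\to u$ then

$$\Delta_u(v^\sharp)=\Delta_u(v^\sharp)-\Delta_v(v^\sharp)=2\operatorname{Re}(v^\sharp,v-u)+\|u\|^2-\|v\|^2\to0,$$

and hence $v^\sharp\to u^\sharp$. ■

A **semi-inner-product** for the norm of $V$ (Lumer, 1961) is a function $[\cdot,\cdot]_V$, linear in its first variable, with $[f,f]_V=\|f\|^2$ and $|[g,f]_V|\le\|g\|\|f\|$. The **dual element** of $f$ is the functional $f^*:=[\cdot,f]_V$. Thus

$$(f,f^*)=\|f\|^2=\|f^*\|^2. \tag{2}$$

**Corollary 2** *If $V$ is also uniformly Fréchet differentiable, then $f\mapsto f^*$ and $u\mapsto u^\sharp$ are inverse to each other.*

**Proof** By (2), $\Delta_{f^*}(f)=0$, so $(f^*)^\sharp=f$. Conversely, let $f=u^\sharp$ and $g\in V$. The functions $t\mapsto\Delta_u(f+tg)$ and $t\mapsto\Delta_{f^*}(f+tg)$ are differentiable at $0$, even when $f=0$, and both are minimal there. Subtracting their derivatives gives $\operatorname{Re}(g,u-f^*)=0$ for all $g$. Hence $u=f^*$. ■

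### 2.2 The Reproducing Kernel

An **s.i.p. RKBS** on $X$ is a reflexive, uniformly convex and uniformly Fréchet differentiable Banach space $\mathcal{B}$ of functions on $X$, whose dual is identified with a Banach space of functions on $X$, with point evaluations continuous on both spaces. Both spaces are equipped with semi-inner-products. The one on $\mathcal{B}^*$ is necessarily

$$[v,u]_{\mathcal{B}^*}=(u^\sharp,v),\quad u,v\in\mathcal{B}^*. \tag{3}$$

Indeed, by reflexivity $[\cdot,u]_{\mathcal{B}^*}$ is represented by some $h\in\mathcal{B}$ with $(h,u)=\|u\|^2=\|h\|^2$, and then $\Delta_u(h)=0$.

Let $\delta_x\in\mathcal{B}^*$ be evaluation at $x$ on $\mathcal{B}$, and let $k_x\in\mathcal{B}$ represent evaluation at $x$ on $\mathcal{B}^*$. The **reproducing kernel** is $K(x,y):=(k_x,\delta_y)$. This number equals both $k_x(y)$ and $\delta_y(x)$. Therefore $K$ is the unique function with $K(x,\cdot)\in\mathcal{B}$, $K(\cdot,x)\in\mathcal{B}^*$ and

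$$f(x)=(f,K(\cdot,x)),\qquad u(x)=(K(x,\cdot),u),\qquad f\in\mathcal{B},\ u\in\mathcal{B}^*,\ x\in X. \tag{4}$$

By Corollary 2, $G(x,\cdot):=K(\cdot,x)^\sharp$ is the unique element of $\mathcal{B}$ with $f(x)=[f,G(x,\cdot)]_{\mathcal{B}}$ for all $f$. Zhang et al. (2009) state their representer theorems under the assumption $G=K$. We state them for $K$ and do not need this assumption.

## 3. Construction of the Minimizer via Affine Losses

Let $V$ be a uniformly convex Banach space and let $\nu_j\in V^*$, $j\in\mathbb{N}_n$. For $\mathbf{a},\mathbf{c}\in\mathbb{F}^n$, write $|\mathbf{a}|$ for the Euclidean norm and $\mathbf{c}\cdot\mathbf{a}:=\sum_jc_ja_j$, without conjugation. Set

$$Sg:=\big((g,\nu_j):j\in\mathbb{N}_n\big),\qquad u_{\mathbf{c}}:=\sum_{j\in\mathbb{N}_n}c_j\nu_j,\qquad f_{\mathbf{c}}:=u_{\mathbf{c}}^\sharp,$$

so that $(g,u_{\mathbf{c}})=\mathbf{c}\cdot Sg$. We study

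$$\min_{g\in V}\ \|g\|^2+Q(Sg) \tag{5}$$

under either of the following hypotheses.

(i) $Q:\mathbb{F}^n\to\mathbb{R}$ is continuous and convex.

(ii) $Q$ equals $0$ at one point $\mathbf{y}$ and $+\infty$ elsewhere, and the $\nu_j$ are linearly independent.

Let $\mathcal{A}$ be the set of affine functions

$$\ell(\mathbf{a})=s-2\operatorname{Re}(\mathbf{c}\cdot\mathbf{a}),\qquad(s,\mathbf{c})\in\mathbb{R}\times\mathbb{F}^n, \tag{6}$$

that satisfy $\ell\le Q$. Viewed as a set of pairs $(s,\mathbf{c})$, it is closed and convex. Its pointwise supremum is $Q$. In case (i) this is a textbook fact about Euclidean space (Proposition 7). In case (ii) the functions $2\operatorname{Re}(\mathbf{c}\cdot(\mathbf{y}-\mathbf{a}))$ already have supremum $Q$.

For the affine loss (6), Lemma 1 solves the problem:

$$m(\ell):=\min_{g\in V}\big\{\|g\|^2+\ell(Sg)\big\}=s-\|u_{\mathbf{c}}\|^2,\quad\text{attained only at }g=f_{\mathbf{c}}. \tag{7}$$

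**Theorem 3** *Under (i) or (ii), there exists $\mathbf{c}\in\mathbb{F}^n$ such that*

$$Sf_{\mathbf{c}}\ \text{ minimizes }\ \mathbf{a}\mapsto Q(\mathbf{a})+2\operatorname{Re}(\mathbf{c}\cdot\mathbf{a})\ \text{ on }\mathbb{F}^n. \tag{8}$$

*For every such $\mathbf{c}$, the element $f_{\mathbf{c}}$ is the unique minimizer of (5).*

**Proof** We first check that $m$ attains its maximum on $\mathcal{A}$. In case (i), comparing $\ell\in\mathcal{A}$ with $Q$ on the unit ball gives

$$m(\ell)\le s\le\max_{|\mathbf{a}|\le1}Q(\mathbf{a})-2|\mathbf{c}|.$$

In case (ii), we have $\ell(\mathbf{y})\le0$, and $\|u_{\mathbf{c}}\|^2\ge\kappa|\mathbf{c}|^2$ for a constant $\kappa>0$, so

$$m(\ell)+\kappa|\mathbf{c}|^2\le s\le2|\mathbf{c}||\mathbf{y}|.$$

In both cases a lower bound on $m(\ell)$ confines $(s,\mathbf{c})$ to a bounded set. Since $m$ is continuous, it has a maximizer $\ell_0\in\mathcal{A}$. Let $\mathbf{c}$ be its coefficient vector.

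Take any $\ell_1\in\mathcal{A}$, with coefficient vector $\mathbf{d}$. For $0<t<1$, put $\ell_t:=(1-t)\ell_0+t\ell_1\in\mathcal{A}$ and $g_t:=f_{(1-t)\mathbf{c}+t\mathbf{d}}$. By (7),

$$\|g_t\|^2+\ell_t(Sg_t)=m(\ell_t)\le m(\ell_0)\le\|g_t\|^2+\ell_0(Sg_t). \tag{9}$$

As $\ell_t-\ell_0=t(\ell_1-\ell_0)$, this says that $\ell_1(Sg_t)\le\ell_0(Sg_t)$. By Lemma 1, $g_t\to f_{\mathbf{c}}$ as $t\to0$, so $\ell_1(Sf_{\mathbf{c}})\le\ell_0(Sf_{\mathbf{c}})$. Taking the supremum over $\ell_1$ shows that the nonnegative function $Q-\ell_0$ vanishes at $Sf_{\mathbf{c}}$. This proves (8).

Now let $\mathbf{c}$ be any vector satisfying (8), and write

$$\|g\|^2+Q(Sg)=\big\{\|g\|^2-2\operatorname{Re}(g,u_{\mathbf{c}})\big\}+\big\{Q(Sg)+2\operatorname{Re}(\mathbf{c}\cdot Sg)\big\}.$$

Both braces are finite and minimal at $g=f_{\mathbf{c}}$, and the first is minimal nowhere else. ■

## 4. Representer Theorems for the Three Learning Schemes

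Let $\mathcal{B}$ be an s.i.p. RKBS with reproducing kernel $K$. In the first two subsections we take $V=\mathcal{B}$ and $\nu_j=K(\cdot,x_j)$. By (4), $Sf=(f(x_j):j\in\mathbb{N}_n)$. By Corollary 2 and (3),

$$f_{\mathbf{c}}^*=\sum_{j\in\mathbb{N}_n}c_jK(\cdot,x_j),\qquad f_{\mathbf{c}}(x_k)=\Big[K(\cdot,x_k),\sum_{j\in\mathbb{N}_n}c_jK(\cdot,x_j)\Big]_{\mathcal{B}^*}. \tag{10}$$

Theorem 3 thus gives a unique minimizer $f_0$ of (5), and shows that (8) has a solution and implies

$$f_0^*=\sum_{j\in\mathbb{N}_n}c_jK(\cdot,x_j). \tag{11}$$

When the $K(\cdot,x_j)$ are linearly independent, at most one $\mathbf{c}$ satisfies (11), so *(8) and (11) are equivalent*. It remains to write out (8) for each loss.

### 4.1 Minimal Norm Interpolation

The following contains Proposition 16 and Theorem 19 of Zhang et al. (2009).

**Theorem 4** *(Representer Theorem) Let $K(\cdot,x_j)$, $j\in\mathbb{N}_n$, be linearly independent and let $\mathbf{y}\in\mathbb{F}^n$. Among the $f\in\mathcal{B}$ with $f(x_j)=y_j$ for all $j$, exactly one function $f_0$ has least norm. It satisfies (11) for some $\mathbf{c}$. Moreover, $\mathbf{c}$ satisfies (11) if and only if*

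$$\Big[K(\cdot,x_k),\sum_{j\in\mathbb{N}_n}c_jK(\cdot,x_j)\Big]_{\mathcal{B}^*}=y_k,\quad k\in\mathbb{N}_n. \tag{12}$$

**Proof** Take $Q$ as in (ii). Then (8) reads $Sf_{\mathbf{c}}=\mathbf{y}$, which is (12) by (10). ■

### 4.2 Regularization Network

The following contains Theorems 20 and 23 of Zhang et al. (2009).

**Theorem 5** *(Representer Theorem) Let $\mu>0$, and let $\mathcal{L}:\mathbb{F}\times\mathbb{F}\to[0,\infty)$ be continuous and convex in its first variable. Then (1) has a unique minimizer $f_0$, and (11) holds for some $\mathbf{c}$. If $\mathcal{L}(a,y)=|a-y|^2$ and the $K(\cdot,x_j)$ are linearly independent, then $\mathbf{c}$ satisfies (11) if and only if*

$$\mu\overline{c_k}+\Big[K(\cdot,x_k),\sum_{j\in\mathbb{N}_n}c_jK(\cdot,x_j)\Big]_{\mathcal{B}^*}=y_k,\quad k\in\mathbb{N}_n. \tag{13}$$

**Proof** Take $Q(\mathbf{a}):=\mu^{-1}\sum_j\mathcal{L}(a_j,y_j)$, which satisfies (i). For the square loss, the function of $\mathbf{a}$ in (8) differs by a constant from $\mu^{-1}|\mathbf{a}-\mathbf{y}+\mu\overline{\mathbf{c}}|^2$. So (8) reads $Sf_{\mathbf{c}}=\mathbf{y}-\mu\overline{\mathbf{c}}$, which is (13) by (10). ■

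### 4.3 Support Vector Machines

Now let $\mathbb{F}=\mathbb{R}$, $y_j\in\{-1,1\}$ and $\mu>0$. The classifier is sought in the dual space:

$$\min_{f^*\in\mathcal{B}^*,\ b\in\mathbb{R}}\ \sum_{j\in\mathbb{N}_n}\max\{1-y_j(f^*(x_j)+b),0\}+\mu\|f^*\|^2. \tag{14}$$

The following, with the remark after it, contains Proposition 24 and Theorem 26 of Zhang et al. (2009). We do not need both labels to occur.

**Theorem 6** *(Representer Theorem) Problem (14) has a minimizer $(f_0^*,b_0)$, the component $f_0^*$ is unique, and*

$$f_0=\sum_{j\in\mathbb{N}_n}\lambda_jy_jK(x_j,\cdot)\quad\text{for some }\lambda_j\ge0.$$

**Proof** Absorb the offset into the loss by setting

$$Q(\mathbf{a}):=\frac1\mu\min_{b\in\mathbb{R}}\sum_{j\in\mathbb{N}_n}\max\{1-y_j(a_j+b),0\}.$$

The minimum is attained, because the sum is nonnegative and piecewise affine in $b$ with finitely many pieces. The sum is also jointly convex and Lipschitz in $(\mathbf{a},b)$, so $Q$ satisfies (i).

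Take $V=\mathcal{B}^*$, which is uniformly convex (Proposition 8). Each $h\in\mathcal{B}$ acts on $V$ by $u\mapsto(h,u)$. By (2), this functional has norm $\|h\|$ and $\Delta_h(h^*)=0$, so $h^\sharp=h^*$. With $\nu_j=K(x_j,\cdot)$, equation (4) gives $Su=(u(x_j):j\in\mathbb{N}_n)$, and (14) reduces to (5). Theorem 3 yields a unique minimizer $f_0^*=\big(\sum_jc_jK(x_j,\cdot)\big)^*$, where $\mathbf{c}$ satisfies (8). By Corollary 2, $f_0=\sum_jc_jK(x_j,\cdot)$.

Let $\mathbf{a}:=Sf_0^*$ and let $\mathbf{e}_j$ be the $j$th coordinate vector. Adding $y_j\mathbf{e}_j$ to $\mathbf{a}$ cannot increase $Q$, so (8) gives

$$2y_jc_j\ge Q(\mathbf{a})-Q(\mathbf{a}+y_j\mathbf{e}_j)\ge0.$$

Take $\lambda_j:=y_jc_j$. ■

The feature space form of the theorem has the same proof. Let $\Phi$ map $X$ into a uniformly convex and uniformly Fréchet differentiable Banach space $\mathcal{W}$, and let $C>0$. The soft margin problem minimizes $\frac12\|w\|^2+C\sum_j\xi_j$ subject to $\xi_j\ge0$ and $y_j([\Phi(x_j),w]_{\mathcal{W}}+b)\ge1-\xi_j$. Since $f^*(x_j)=[K(x_j,\cdot),f]_{\mathcal{B}}$, eliminating the $\xi_j$ gives (14) with $\mu=1/(2C)$ and with $\mathcal{W},w,\Phi(x_j)$ in place of $\mathcal{B},f,K(x_j,\cdot)$. Hence a minimizer exists, its component $w_0$ is unique, and $w_0=\sum_j\lambda_jy_j\Phi(x_j)$ with $\lambda_j\ge0$.

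## 5. Conclusion

The proof rests on one Cauchy sequence (Lemma 1), one finite dimensional maximization, and the inequality (9). Because the minimizer is constructed from its coefficients, several steps of the earlier proofs disappear:

- There is no preliminary existence proof by weak compactness or nearest points, and no separate uniqueness proof.
- There is no orthogonality criterion, annihilator argument or norm-preserving extension.
- The coefficient equations need no separate proofs of necessity and sufficiency.
- The signs for the support vector machine need no separation from a cone.
- The Fenchel-Rockafellar theorem and the subdifferential sum and chain rules are replaced by (9).

The gain concerns the complete theorem. We do not claim to shorten the few lines which show, on their own, that a given minimizer has its dual element in the span of the kernel functions. Our argument also uses uniform convexity, which is part of the definition of an s.i.p. RKBS. It therefore does not cover the nonreflexive spaces studied by Unser (2021) and Wang and Xu (2021).

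## Appendix A.

We give the standard proofs of the two textbook facts used above. In the first, $\mathbb{F}^n$ is regarded as a real Euclidean space with inner product $\langle\cdot,\cdot\rangle$. Every real affine function on it has the form (6).

**Proposition 7** *A continuous convex function $Q:\mathbb{F}^n\to\mathbb{R}$ is the pointwise supremum of the affine functions below it.*

**Proof** Fix $\mathbf{a}$ and $r<Q(\mathbf{a})$. Let $(\mathbf{p},q)$ be the point of the closed convex epigraph of $Q$ nearest to $(\mathbf{a},r)$. Moving from it toward $(\mathbf{z},Q(\mathbf{z}))$ cannot decrease the distance, so

$$\langle\mathbf{a}-\mathbf{p},\mathbf{z}-\mathbf{p}\rangle\le(q-r)(Q(\mathbf{z})-q),\quad\mathbf{z}\in\mathbb{F}^n.$$

Taking $\mathbf{z}=\mathbf{a}$ gives $0<|\mathbf{a}-\mathbf{p}|^2+(q-r)^2\le(q-r)(Q(\mathbf{a})-r)$, whence $q>r$. Thus $\ell(\mathbf{z}):=q+\langle\mathbf{a}-\mathbf{p},\mathbf{z}-\mathbf{p}\rangle/(q-r)$ satisfies $\ell\le Q$ and $\ell(\mathbf{a})>r$. ■

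The second fact goes back to Šmulian (1940). It is needed only because (14) is posed in the dual space.

**Proposition 8** *If $V$ is uniformly Fréchet differentiable, then $V^*$ is uniformly convex.*

**Proof** Let $\varepsilon>0$. The difference quotients at $t$ and $-t$ have the same uniform limit. So there is $t>0$ with $\|f+tg\|+\|f-tg\|\le2+t\varepsilon/4$ for all unit vectors $f,g$. Given unit functionals $u,v$ with $\|u-v\|\ge\varepsilon$, choose a unit vector $g$ with $\operatorname{Re}(g,u-v)\ge\varepsilon/2$. For every unit vector $f$,

$$\operatorname{Re}(f,u+v)+t\varepsilon/2\le\operatorname{Re}(f+tg,u)+\operatorname{Re}(f-tg,v)\le2+t\varepsilon/4.$$

Hence $\|u+v\|\le2-t\varepsilon/4$. ■
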